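\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Pe}[1]{\mathsf{P}_{e,#1}}
\newcommand{\TE}{\mathsf{TE}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Threshold for Rational Information Cascades\\ on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian players with bounded private signals guess a binary state one after another. If each sees all earlier guesses, a constant fraction of them err on average. Irrational players can break such cascades, but the resulting learning rate collapses when the others misjudge how common they are. We show that on random graphs no irrational players are needed. If each player sees each predecessor with probability $p$, then $n$ Bayesian players with symmetric binary signals make
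\[
(\sA+o(1))/p+n\,e^{-(\sI+o(1))/p}
\]
errors in expectation, for $1/n\ll p=O(1/\log n)$. The constants are given by an integral equation and a variational problem. Hence there is a sharp threshold at $p=\sI/\log n$. Just above it the number of errors is a power of $n$. Just below it the number is logarithmic, which is the best order attainable by any network and any decision rules. The logarithmic bound extends to all bounded signals and to stochastic block models. For symmetric binary signals it survives any bounded multiplicative mismatch in the link probabilities, together with a mismatch in the signal quality. We also show that random thinning suppresses herding on every nearly regular network of large degree, and that the best fixed network under a random public arrival order has $\Theta(\log n)$ errors.
\end{abstract}

\section{Introduction}

A diner picks the busier restaurant, a physician prescribes what her colleagues prescribe, and an investor joins a funding round because others have. Each may be reasoning correctly. However, a choice made by imitation tells later observers nothing new, and so a whole population can settle on the wrong choice. This is an \emph{information cascade} \cite{Ban,BHW}.

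The urn experiment of \cite{AH} shows the mechanism. An urn holds mostly red or mostly blue marbles. Each player privately draws a marble, puts it back, and announces which color she thinks is the majority. Two equal announcements at the start outweigh any single draw. Thus two unlucky draws mislead everybody, and $n$ rational players make $\Theta(n)$ errors on average.

One remedy is to add \emph{revealers}, who announce their own draw whatever they have heard. Peres, R\'acz, Sly and Stuhl \cite{PRSS} showed that if player $t$ reveals with probability $C/t$, for a large enough $C$, then the number of errors drops to $\Theta(\log n)$. Huleihel and Shayevitz \cite{HS} showed that this remedy is delicate. If the players misjudge the revealing probabilities by a factor outside a fixed window, the polynomial learning rate is zero, whatever the value of $C$. They asked for the learning rate and the total number of errors on random graphs, such as the Erd\H{o}s--R\'enyi graph and the stochastic block model. They also asked how much the players need to know for learning to succeed.

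We answer the first question, with no revealers at all, in the range of densities where the number of errors passes from logarithmic to polynomial. We also show that this way of avoiding cascades requires only rough knowledge of the model. The difficulty is that a Bayesian guess depends on the joint law of everything the player observes. There is no closed form for this rule, and on general networks it need not even be monotone \cite{ER}. Moreover, a logarithmic bound requires control of events of probability about $1/n$, long after the graph has stopped looking like a tree.

\medskip\noindent\textbf{Main Contributions.}
We first treat a broad class of networks with independent links, each of probability at most $p$. On such a network, a Bayesian player with expected degree $d$ errs with probability $O(e^{-cd}+e^{-c/p})$. Up to the constant in the exponent, this is what she would achieve by seeing $\min(d,1/p)$ private signals directly. The bound is stable under mismatch (Theorem~\ref{thm:gen}). On the Erd\H{o}s--R\'enyi graph we then find the exact exponent of the probability of a wrong cascade, and with it a sharp threshold for the total number of errors (Theorem~\ref{thm:sharp}). Finally, we apply the general bound to arbitrary nearly regular networks (Theorem~\ref{thm:thin}), and we determine the optimal order of the number of errors for fixed networks under a random arrival order (Theorem~\ref{thm:pub}).

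\medskip\noindent\textbf{Related work.}
The closest work is by Wan, Xia, Li and Moscibroda \cite{WXLM}. They identified the scale $p\asymp1/\log n$ and proved a logarithmic bound on $G(n,p)$ for players who follow the \emph{majority rule}. They also proved a logarithmic lower bound for all rules. Majority is not a best response on this graph, and their analysis relies on its explicit form and does not give leading constants.

Our observation model is that of Acemoglu, Dahleh, Lobel and Ozdaglar \cite{ADLO}. We use the improvement principle of \cite{BF,ADLO}, by which a Bayesian player does at least as well as any rule available to her. The value of early isolated players, or guinea pigs, is studied in \cite{Sgroi}. Learning with bounded signals was recently shown to be possible on specially constructed infinite deterministic networks \cite{Sugano,Comment}. For Bayesian players on Erd\H{o}s--R\'enyi graphs, \cite{LCLG} obtains $o(n)$ errors under a suitably chosen order. Fixed networks with $o(n)$ errors under a random order appear in \cite{BAST,ASS,GXG}; Theorem~\ref{thm:pub} is set in the model of \cite{GXG}. We know of no earlier logarithmic bound for Bayesian players in either setting. Herding under misspecified beliefs is also studied in \cite{Bohren}, and limiting equations for a different model of Bayesian learning on random graphs are derived in \cite{BM}. The experiment in \cite{DH} found sparse networks more accurate than dense ones, as models of naive inference predict. Theorem~\ref{thm:sharp} shows that in large populations the same can happen with rational players.

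\section{Problem Setup}

The state $\theta\in\{+1,-1\}$ is uniform, and $\pr_\sigma$ denotes probability given $\theta=\sigma$. Players $1,\dots,n$ receive signals that are i.i.d.\ given $\theta$. We identify the signal $X_t$ with its log-likelihood ratio. We assume throughout that $|X_t|\le\log\gamma$ for some $\gamma>1$, and that $X_t$ is not almost surely zero. \emph{Urn signals} are the case where $X_t=\pm\log\gamma$, with sign equal to $\theta$ with probability $\gamma/(1+\gamma)$.

A network is an array $\calP=(p_{st})_{s<t}$. The neighborhood $N_t$ contains each $s<t$ with probability $p_{st}$, independently of everything else. The graph $G(n,p)$ is the case $p_{st}\equiv p$. Player $t$ sees $X_t$, the set $N_t$, and the guesses $Z_s$ for $s\in N_t$. She does not see the neighborhoods of others. On observing $N_t=S$ and $Z_S=z$, she makes the maximum a posteriori (MAP) guess
\begin{equation}\label{eq:map}
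Z_t=\operatorname{sign}\Big(X_t+\log\frac{\pr_+(Z_S=z)}{\pr_-(Z_S=z)}\Big).
\end{equation}
In a tie she follows the sign of $X_t$, and guesses $+1$ if $X_t=0$. This defines all the rules recursively. We call this the \emph{matched} model.

For urn signals we also allow \emph{mismatch}, in the spirit of \cite{HS}. The players believe that the network is $\calQ=(q_{st})$ and that the urn parameter is $\hat\gamma>1$, and they use the rules \eqref{eq:map} of this \emph{believed model}. Links and signals are in fact generated from $\calP$ and $\gamma$. In both cases we study
\[
\Pe{t}\triangleq\pr(Z_t\ne\theta),\qquad \TE_n\triangleq\sum_{t\le n}\Pe{t}.
\]
The following result is our benchmark.

\begin{theorem}[{\cite[Theorems 4.1 and 5.9]{WXLM}}]\label{thm:known}
For urn signals, $\TE_n=\Omega(\log n)$ for every graph and all decision rules. If all players use the majority rule, then $\TE_n=\Theta(\log n)$ on $G(n,p)$ for a suitable $p=\Theta(1/\log n)$.
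\end{theorem}

To describe our networks, divide the players into consecutive \emph{generations} $1,2,\dots$, and let $g_t$ be the generation of $t$. Call $\calP$ \emph{$(\lambda,p)$-balanced} if all $p_{st}\le p$ and, for every $t$,
\[
\sum_{s<t:\,g_s=j}p_{st}\le\frac12\quad\text{for }j\le g_t,
\qquad
\sum_{s:\,g_s=j}p_{st}\ge\lambda\quad\text{for }j<g_t .
\]
The expected degree of $t$ is then of order $g_t$. Suppose, for example, that all $p_{st}$ lie in $[p/\Lambda,p]$ with $p\le1/4$, as in $G(n,p)$ or in a stochastic block model with known labels and comparable link probabilities. Then generations of size $\lfloor1/(2p)\rfloor$ give a balanced network with $\lambda=1/(4\Lambda)$. In general, generations may be arbitrarily large and most $p_{st}$ may vanish.

\section{Main Results}

\begin{theorem}[Balanced networks]\label{thm:gen}
Fix the signal distribution, $\lambda>0$ and, in part (b), $\hat\gamma>1$. There are $c,C>0$ such that, for every $p$ and every $(\lambda,p)$-balanced $\calP$, the bound
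\[
\Pe{t}\le C\big(e^{-cg_t}+e^{-c/p}\big)
\]
holds
\begin{itemize}
\item[(a)] for all $t$, in the matched model;
\item[(b)] for all $t\le e^{c/p}$, in the mismatched model with urn signals and any $\calQ$ that is $(\lambda,p)$-balanced for the same generations.
\end{itemize}
\end{theorem}

In particular, fix any $\Lambda$ and let all $p_{st}$ and $q_{st}$ lie in $[p/\Lambda,p]$, where $p=c/\log n$. Then $\TE_n=O(\log n)$. By Theorem~\ref{thm:known}, selfish players with urn signals thus come within a constant factor of the best cooperative scheme. A larger mismatch only changes the constants, so there is no analogue of the window in \cite{HS}.

For $G(n,p)$ and urn signals we can be exact. Place player $t$ at time $\tau=pt$. A \emph{profile} is a measurable function $y:[0,\infty)\to[0,1]$. Consider an observer at time $\tau$ who has an urn signal $X$ and sees a unit-rate Poisson process on $[0,\tau]$. Each point $v$ carries a guess $Z_v$, which is wrong with probability $y(v)$, independently. Let $B_\tau[y]$ be the error probability of her MAP guess. We will see that the equation
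\begin{equation}\label{eq:fixed}
\eps(\tau)=B_\tau[\eps],\qquad\tau\ge0,
\end{equation}
has a unique solution. Put $L=\log\frac{1-\eps}{\eps}$, and let
\[
\Phi_\tau[y]\triangleq\pr_+\Big(X+\sum_vL(v)Z_v<0\Big)
\]
be the error probability of an observer who expects the profile $\eps$ but faces $y$. Write $\bar y(\tau)=\tau^{-1}\int_0^\tau y$, and let $\kl$ be the binary relative entropy. Define
\[
\sJ_T(y)\triangleq\int_0^T\kl\big(y(\tau)\,\|\,\Phi_\tau[y]\big)\,d\tau,\qquad
\sA\triangleq\int_0^\infty\eps,\qquad
\sI\triangleq\inf\Big\{\sJ_\infty(y):\lim_{\tau\to\infty}\bar y(\tau)=1\Big\}.
\]
Thus $\sI$ is the cost of the cheapest path into a wrong cascade. Both constants depend only on $\gamma$.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Consider the matched model on $G(n,p)$ with urn signals. Then $0<\sA<\infty$ and $0<\sI<\pi^2/6$. If $pn\to\infty$ and $p\log n=O(1)$, then
\[
\TE_n=\frac{\sA+o(1)}{p}+n\,e^{-(\sI+o(1))/p}.
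\]
If also $n\ge p^{-3}$, then $\Pe{n}=e^{-(\sI+o(1))/p}$. In particular, for $p=c/\log n$ we have $\Pe{n}=n^{-\sI/c+o(1)}$ and
\[
\TE_n=\begin{cases}(\sA/c+o(1))\log n,&c<\sI,\\ n^{1-\sI/c+o(1)},&c>\sI.\end{cases}
\]
\end{theorem}

Both proofs distinguish three periods. During any bounded number of generations, the guesses in a sample are nearly independent, and the direction of the cascade is decided by a large deviation problem. The second period lasts slightly more than $p^{-1/2}$ generations. There we make no attempt to compute the Bayesian rules, and prove only that they follow a sufficiently lopsided sample. Indeed, a dissenter of generation $g$ may simply have been isolated, which has probability at least $e^{-g}$. So $\eta g$ dissenters can be explained at a cost of $e^{-O(\eta g^2)}$. A wrong majority costs $e^{-\Omega(g^2)}$, apart from the small chance that things went wrong in the first period. For small $\eta$ the first explanation wins, and this keeps the induction going. In the third period $g^2\gg1/p$, so sampling noise is negligible and the improvement principle suffices.

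Balanced networks need not resemble a complete graph. The next result places no condition on clustering or expansion.

\begin{theorem}[Thinning an arbitrary network]\label{thm:thin}
Fix the signal distribution and $\Lambda\ge1$. There are $c,C>0$ with the following property. Let $H$ be a graph on $n$ vertices with all degrees in $[d/\Lambda,d]$, where $0<d<n$, and let $0<p\le c/\log n$. Suppose that the players act in a uniformly random order, that $H$ and the order are public, and that each player sees each earlier $H$-neighbor independently with probability $p$. Then $\TE_n/n\le C/(pd)$.
\end{theorem}

Taking $p=c/\log n$, the fraction of errors is $O((\log n)/d)$. For urn signals and $d=n^{\Omega(1)}$ this order cannot be improved in general, by Theorem~\ref{thm:known} applied to a disjoint union of cliques.

So far, each player's links were private. Our last result concerns the model of \cite{GXG}, in which the graph and the order are public and each Bayesian player sees all her earlier neighbors. For urn signals, Theorem~\ref{thm:known} again shows that it is optimal.

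\begin{theorem}[Optimal networks for a random order]\label{thm:pub}
Fix the signal distribution. For every $n\ge2$ there is a graph on $n$ vertices on which, under a uniformly random public order, $\TE_n=O(\log n)$.
\end{theorem}

\section{Proof of Main Results}

\subsection{Preliminaries}

Throughout, $p\to0$ with all other parameters fixed, and estimates are uniform over balanced networks. This suffices for Theorem~\ref{thm:gen}, since larger values of $p$ are absorbed in $C$. Unlabelled constants $c,C$ may change from line to line. For a sum $Y$ of independent $[0,1]$-valued variables with mean $\mu$ we use the Chernoff bounds
\begin{equation}\label{eq:chern}
\pr(Y\ge x)\le(e\mu/x)^x,\qquad \pr(Y\le\mu/2)\le e^{-\mu/8}.
\end{equation}

Let $b>0$ be a lower bound on the probability that a player with no neighbors makes a given guess in a given state, valid in both the true and the believed model. Let $\beta<1/2$ be the error probability of such a player, and put $h=2\sqrt{\beta(1-\beta)}<1$. In a matched model $\Pe{s}\le\beta$ for all $s$. By Cauchy--Schwarz, the Bhattacharyya coefficient $\sum_z\sqrt{\pr_+(Z_s=z)\pr_-(Z_s=z)}$ is then at most $h$. This coefficient is multiplicative over conditionally independent observations, and it bounds the sum of the two MAP error probabilities. Consequently:
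\begin{equation}\label{eq:bh}
\text{given $j$ conditionally independent such guesses, MAP errs with probability at most $h^j$}
\end{equation}
in each state.

Fix a state $\sigma$. Let $\xi_t=\Ind[Z_t\ne\sigma]$ and $F_t(x)=\pr_\sigma(\xi_t=1\mid\xi_s=x_s\text{ for }s<t)$. Player $t$ sees $s$ with probability $p_{st}$, and she is isolated with probability at least $e^{-g_t}$. Hence
\begin{equation}\label{eq:lip}
|F_t(x)-F_t(x')|\le\sum_{s<t}p_{st}|x_s-x'_s|,\qquad be^{-g_t}\le F_t\le1-be^{-g_t}.
\end{equation}
We realize the process as $\xi_t=\Ind[U_t\le F_t(\xi)]$, with i.i.d.\ uniform variables $U_t$.

For $s<t$, let $G_{st}$ be the sum of $\prod_ip_{s_{i-1}s_i}$ over all chains $s=s_0<\dots<s_j=t$. Put $G_{tt}=1$, and $G_{st}=0$ for $s>t$. The sums $H_t=\sum_sG_{st}$ satisfy $H_t=1+\sum_sp_{st}H_s$. Since $1+\frac12\sum_{j=1}^g2^j=2^g$, induction gives
\begin{equation}\label{eq:G}
H_t\le2^{g_t},\qquad G_{st}\le pH_t\le p\,2^{g_t}\quad(s\ne t).
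\end{equation}
Let $\xi'_t=\Ind[U_t\le F'_t(\xi')]$ be another such process, and put $d_s=\bE|F_s(\xi')-F'_s(\xi')|$. By \eqref{eq:lip}, $\pr(\xi_t\ne\xi'_t)\le d_t+\sum_sp_{st}\pr(\xi_s\ne\xi'_s)$, and therefore
\begin{equation}\label{eq:couple}
\pr(\xi_t\ne\xi'_t)\le2^{g_t}\max_{s\le t}d_s .
\end{equation}
Also, the first disagreement between $\xi$ and $\xi'$ occurs at $s$ with probability at most $d_s$.

\begin{lemma}\label{lem:chaos}
For each $K$ there are $c_K,C_K>0$ such that the following hold in either state, with or without mismatch.
\begin{itemize}
\item[(a)] For every $t$, \ $\pr\big(\sum_{s<t:\,g_s\le K}p_{st}(\xi_s-\bE\xi_s)\ge1\big)\le e^{-c_K/p}$.
\item[(b)] For every set $S$ in the first $K$ generations, the law of $\xi_S$ is within total variation distance $C_K|S|^2p$ of the product of its marginals.
\end{itemize}
\end{lemma}

\begin{proof}
Take two copies of the process that agree before $r$, differ at $r$, and use the same uniform variables afterwards. By \eqref{eq:lip}, they differ at $s$ with probability at most $G_{rs}$. So if $|\varphi(x)-\varphi(x')|\le\sum_sv_s|x_s-x'_s|$, then the $r$th increment of the Doob martingale of $\varphi(\xi)$ ranges over an interval of length at most $a_r=\sum_sv_sG_{rs}$.

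For (a), take $v_s=p_{st}\Ind[g_s\le K]$. By \eqref{eq:G}, $\max_ra_r\le(1+K2^K)p$ and $\sum_ra_r\le K2^K$. The Azuma--Hoeffding inequality gives the claim.

For (b), let $S'\subset S$ and $s\in S\setminus S'$, and let $\varphi$ be a $[0,1]$-valued function of $\xi_{S'}$. Orthogonality of martingale increments and \eqref{eq:G} give
\[
|\operatorname{Cov}(\xi_s,\varphi)|\le\sum_{s'\in S'}\sum_rG_{rs}G_{rs'}\le2\cdot4^K|S'|p.
\]
Now split off the coordinates of $\xi_S$ one at a time.
\end{proof}

\begin{lemma}\label{lem:early}
In both cases of Theorem~\ref{thm:gen} there are $\kappa_0,C_0>0$ with the following property. For every $K$, if $p$ is small enough, then $\pr_\sigma(Z_t\ne\sigma)\le C_0e^{-\kappa_0g_t}$ for both $\sigma$ and all $t$ with $g_t\le K$.
\end{lemma}

\begin{proof}
It suffices to prove the bound up to an additive $o(1)$, with constants independent of $K$. Since $\bE|N_t|^2$ is bounded, Lemma~\ref{lem:chaos}(b) lets us treat the observed guesses as conditionally independent at a cost of $o(1)$. In the matched case, \eqref{eq:bh} bounds the error by $\bE h^{|N_t|}\le e^{-(1-h)\lambda(g_t-1)}$.

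Now allow mismatch. By symmetry we may take $\sigma=+1$. Let $\eps_s$ and $\hat\eps_s$ be the true and believed error probabilities, and let $L_s=\log((1-\hat\eps_s)/\hat\eps_s)$. The matched case, \eqref{eq:lip}, and the bound $\hat\eps_s\le1/(1+\hat\gamma)$ give $g_s/C\le L_s\le Cg_s$, with $C$ independent of $K$. Fix $M$. When $|N_t|\le M$, Lemma~\ref{lem:chaos}(b) and \eqref{eq:lip} show that the believed log-likelihood ratio of player $t$ is
\begin{equation}\label{eq:llr}
\operatorname{sign}(X_t)\log\hat\gamma+\sum_{s\in N_t}L_sZ_s+o(1).
\end{equation}
For small $p$ her rule is therefore increasing in each input. It is odd by symmetry.

Let $f(x)$ be the error probability of an odd increasing rule whose inputs are independently wrong with probability $x$. The Moore--Shannon inequality \cite{MS}, which is the Poincar\'e inequality for the product measure, says that $x(1-x)f'\ge f(1-f)$. Since $f(1/2)=1/2$, it follows that $f(\beta)\le\beta$, where $\beta=1/(1+\gamma)$. Coupling the actual inputs with such inputs gives
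\[
(\eps_t-\beta)^+\le\sum_sp_{st}(\eps_s-\beta)^++K/M+o(1).
\]
By \eqref{eq:G}, and since $M$ is arbitrary, $\eps_t\le\beta+o(1)$ throughout the first $K$ generations.

Hence $\bE e^{-xZ_s}\le1-cx$ for $0\le x\le x_0$, where $c,x_0>0$ depend only on $\gamma$. Put $\alpha=x_0/(Cg_t)$. For independent guesses,
\[
\pr\Big(\sum_{s\in N_t}L_sZ_s\le1+\log\hat\gamma\Big)\le\exp\Big(\alpha(1+\log\hat\gamma)-c\alpha\sum_sp_{st}L_s\Big).
\]
Balance gives $\sum_sp_{st}L_s\ge\lambda g_t(g_t-1)/(2C)$. So the right side is exponentially small in $g_t$, with constants independent of $K$. By \eqref{eq:llr} it bounds $\eps_t$ up to $K/M+o(1)$, and $M$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

Take $\kappa_0,C_0$ valid for both the true and the believed model. Set
\[
\kappa=\min(\lambda/50,\kappa_0/2),\qquad \eta=\kappa\lambda/64,\qquad u_t=e^{-\kappa g_t},
\]
and choose $\zeta>0$ with $(2e\zeta/\eta)^\eta\le1/e$. Let $K_0$ be a large integer, independent of $p$. It is chosen to satisfy the finitely many inequalities below that hold for all large $K$ or $g$. With $\ell=\log(1/p)$, put
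\[
D=\lceil p^{-1/2}\ell^{1/4}\rceil,\qquad\Delta=p^{-1/2}\ell^{-1/2}.
\]
These are chosen so that $D^2\gg1/p$, $D\Delta\ll1/p$ and $\Delta\log\Delta\gg D$.

Call a set $S$ of predecessors \emph{regular} for $t$ if $|S|\le4g_t$ and at least $\lambda g_t/6$ of its members have $g_s\ge g_t/2$. By \eqref{eq:chern},
\begin{equation}\label{eq:reg}
\pr(N_t\text{ is not regular})\le e^{-4g_t}+e^{-\lambda g_t/24}\le u_t/2\qquad(g_t>K_0).
\end{equation}
Say that player $t$ \emph{conforms} if the following holds for both values of $\sigma$: whenever $N_t$ is regular and at most $\min(\eta g_t,\Delta)$ of her neighbors guessed $-\sigma$, she guesses $\sigma$ whatever her signal. This is a property of her rule alone.

\subsubsection{Rational Players Conform}

In a given state, the \emph{$K$-truncation} $\xi'$ of the error process is defined by $F'_t=F_t$ for $g_t\le K$, and $F'_t=\min(F_t,u_t)$ for $g_t>K$. Whatever the past, $\xi'_t=1$ has conditional probability at least $be^{-g_t}$. When $g_t>K$, this probability is also at most $u_t$.

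\begin{lemma}\label{lem:step}
Fix $K\ge K_0$. For small $p$, the following hold in either state, with or without mismatch.
\begin{itemize}
\item[(a)] Suppose that $t$ conforms and $K<g_t\le D$. For either $\sigma$, given any history with $\sum_sp_{st}\Ind[Z_s\ne\sigma]\le2\zeta K$, player $t$ guesses $-\sigma$ with probability at most $u_t$.
\item[(b)] For every $t$, the $K$-truncation satisfies
\[
\pr\Big(\sum_{g_s\le K}p_{st}\xi'_s>\zeta K\Big)\le e^{-c_K/p},\qquad
\pr\Big(\sum_{g_s>K}p_{st}\xi'_s>\zeta K\Big)\le e^{-(\zeta K-1)/p}.
\]
\end{itemize}
Consequently, $d_t\le e^{-c/p}$ for each conforming $t$ with $g_t\le D$, where $c=c(K)>0$.
\end{lemma}

\begin{proof}
(a) The number of neighbors who guessed $-\sigma$ has conditional mean at most $2\zeta K$. By \eqref{eq:chern}, it exceeds $\eta g_t$ with probability at most $(2e\zeta/\eta)^{\eta g_t}\le e^{-g_t}$. It exceeds $\Delta$ with probability at most $(2e\zeta K/\Delta)^\Delta\le e^{-D}\le e^{-g_t}$. Since $e^{-g_t}\le u_t/2$, the claim follows from \eqref{eq:reg}.

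(b) By Lemma~\ref{lem:early}, the first sum has mean at most $C_0\sum_je^{-\kappa_0j}\le\zeta K-1$, so Lemma~\ref{lem:chaos}(a) applies. For the second sum, successive conditioning and $p_{st}\le p$ give
\[
\bE\exp\Big(\frac1p\sum_{g_s>K}p_{st}\xi'_s\Big)\le\exp\Big(\frac2p\sum_{g_s>K}p_{st}u_s\Big)\le e^{1/p},
\]
and Markov's inequality applies. Outside the two events in (b), part (a) gives $F_t(\xi')=F'_t(\xi')$, which bounds $d_t$.
\end{proof}

\begin{lemma}\label{lem:conform}
For small $p$, every player $t$ with $K_0<g_t\le D$ conforms.
\end{lemma}

\begin{proof}
The rules are those of the believed model, so we work in that model, which is matched. Write $K=K_0$ and $g=g_t$, and argue by induction on $t$. Let $S$ be regular, and let $z$ be a pattern of guesses on $S$ that equals $\sigma$ outside a set $R$ with $|R|\le\min(\eta g,\Delta)$. Let $V$ be the set of $s\in S\setminus R$ with $g_s\ge g/2$. Then $|V|\ge\lambda g/8$, so
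\begin{equation}\label{eq:prod}
\prod_{s\in V}u_s\le e^{-4\eta g^2},\qquad \prod_{s\in R}be^{-g_s}\ge e^{-2g|R|}\ge e^{-2\eta g^2}.
\end{equation}
We show that
\begin{equation}\label{eq:ratio}
\frac{\pr_{-\sigma}(Z_S=z)}{\pr_\sigma(Z_S=z)}\le e^{-\eta g^2}+o(1).
\end{equation}
Since signals are bounded and $g>K_0$, this forces the guess $\sigma$.

Suppose first that $g\le8K/\eta$. Apply Lemmas~\ref{lem:chaos}(b) and~\ref{lem:early} to this bounded number of generations. Each player in them is right with probability at least
\[
b_0=\inf_{j\ge1}\max(be^{-j},1-C_0e^{-\kappa_0j})>0,
\]
and $b_0$ does not depend on $K$. So the denominator in \eqref{eq:ratio} is at least $e^{-2\eta g^2}b_0^{4g}-o(1)\ge e^{-3\eta g^2}-o(1)$. In state $-\sigma$ the pattern requires every member of $V$ to err. So the numerator is at most $\prod_{s\in V}C_0e^{-\kappa_0g_s}+o(1)\le e^{-4\eta g^2}+o(1)$. This proves \eqref{eq:ratio}.

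Now let $g>8K/\eta$, and consider the $K$-truncation in each state. In it, each player is right with conditional probability at least $be^{-K}\ge e^{-2K}$. In state $\sigma$, the truncation therefore gives $z$ probability at least
\[
\pi=e^{-2g|R|-8Kg}.
\]
We have both $\pi\ge e^{-3\eta g^2}$ and $\pi\ge e^{-2D\Delta-8KD}=e^{-o(1/p)}$. In state $-\sigma$, the truncation gives $z$ probability at most $e^{-4\eta g^2}\le\pi e^{-\eta g^2}$, by \eqref{eq:prod}. Finally, by the induction hypothesis, Lemma~\ref{lem:step} and \eqref{eq:couple}, truncation changes each of these two probabilities by at most $4D\,2^De^{-c/p}=o(\pi)$. This proves \eqref{eq:ratio}.
\end{proof}

\subsubsection{The Matched Case}

Call player $s$ \emph{middle} if $D/2\le g_s\le D$, and \emph{late} if $g_s>D$. Put $k=\lfloor\lambda D/24\rfloor$. A regular neighborhood of a late player contains at least $4k$ middle or late players. Let $w$ be the largest probability, over both states and all sets of $k$ middle players, that at least half of the set errs.

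\begin{lemma}\label{lem:late}
In a matched model there is $w'=4kw+e^{-\omega(1/p)}$ such that, in either state,
\begin{itemize}
\item[(a)] any $2k$ given middle or late players all err with probability at most $w'$;
\item[(b)] a late player $t$ errs with probability at most $w'$, conditionally on any regular value of $N_t$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a late player \emph{anchored} if she has at least $k$ middle neighbors. By \eqref{eq:chern} she fails to be anchored with probability at most $e^{-\lambda D/16}$, and these events are independent. An anchored player could follow the majority of $k$ middle neighbors. So, given her neighborhood, her error probability is at most $w$ on average over the two states, and at most $2w$ in each. It follows that at least half of any $k$ given late players err with probability at most
\[
w''=2kw+2^ke^{-\lambda Dk/32}=2kw+e^{-\omega(1/p)}.
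\]
Any $2k$ middle or late players include $k$ of the same kind, which gives (a). A late player with a regular neighborhood could follow the majority of such a group, which gives (b) with $w'=2w''$.
\end{proof}

By Lemmas~\ref{lem:step} and~\ref{lem:conform} and by \eqref{eq:couple}, the $K_0$-truncation satisfies $\pr(\xi_t\ne\xi'_t)\le2^De^{-c/p}$ whenever $g_t\le D$. Hence a player with $K_0<g_t\le D$ errs with probability at most $u_t+2^De^{-c/p}$, and
\[
w\le2^ke^{-\kappa Dk/4}+k2^De^{-c/p}.
\]
Since $D=o(1/p)$, we can fix $c_0>0$ such that, in the matched model,
\begin{equation}\label{eq:c0}
w'\le e^{-c_0/p},\qquad d_t\le e^{-c_0/p}\quad(g_t\le D).
\end{equation}
By \eqref{eq:reg} and Lemma~\ref{lem:late}, a late player errs with probability at most $u_t+w'$. Lemma~\ref{lem:early} covers the first $K_0$ generations. This proves Theorem~\ref{thm:gen}(a).

\subsubsection{The Mismatched Case}

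Under mismatch the improvement principle fails. We first use part (a) in the believed model to describe the rules of late players, and then run those rules in the true model. Let $c_0$ be the constant in \eqref{eq:c0} for the believed model.

Call $S$ \emph{light} if $\sum_{s\in S}u_s\le1/(p\sqrt\ell)$. Since $\sum_sp_{st}u_s$ is bounded, \eqref{eq:chern} gives
\begin{equation}\label{eq:light}
\pr(N_t\text{ is not light})\le e^{-\omega(1/p)}.
\end{equation}
A light set has $o(1/p)$ members in any fixed number of initial generations.

Put $c_1=c_0/(4\log(e/b))$. We claim that a late player $t\le e^{c_0/(2p)}$ guesses $\sigma$ whenever $N_t$ is regular and light and
\begin{equation}\label{eq:weight}
\sum_{s\in N_t}g_s\Ind[Z_s\ne\sigma]\le c_1/p.
\end{equation}
To prove this, work in the believed model, and let $(S,z)$ be such an observation. At most $2c_1/(pD)=o(k)$ middle or late members of $S$ guessed $-\sigma$. So $\pr_{-\sigma}(Z_S=z)\le e^{-c_0/p}$, by Lemma~\ref{lem:late}(a). In state $\sigma$, the $K_0$-truncation gives $z$ probability at least
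\[
(b/e)^{c_1/p}\,(be^{-K_0})^{o(1/p)}\,e^{-2\sum_{s\in S}u_s}=e^{-(c_0/4+o(1))/p}.
\]
The first disagreement between $\xi$ and $\xi'$ occurs at a given $s$ with probability at most $e^{-c_0/p}$. For $g_s\le D$ this follows from \eqref{eq:c0}. For late $s$, by \eqref{eq:reg} and Lemma~\ref{lem:late}(b), the probability is at most
\[
\bE(F_s(\xi)-u_s)^+\le\pr_\sigma(N_s\text{ is regular},\,Z_s\ne\sigma)\le w'.
\]
Therefore $\pr_\sigma(Z_S=z)\ge e^{-(c_0/4+o(1))/p}-te^{-c_0/p}\gg e^{-c_0/p}$, and the claim follows.

Now take the $K_0$-truncation in the true model. For $g_t\le D$ we have $d_t\le e^{-c/p}$, by Lemmas~\ref{lem:step} and~\ref{lem:conform}. For late $t\le e^{c_0/(2p)}$, the claim together with \eqref{eq:reg} and \eqref{eq:light} gives
\[
d_t\le e^{-\omega(1/p)}+\pr\Big(\sum_{s\in N_t}g_s\xi'_s>c_1/p\Big),
\]
where $N_t$ is independent of $\xi'$. Conditioning first on $N_t$ and then successively on the past,
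\[
\bE\exp\Big(\frac\kappa2\sum_{s\in N_t}g_s\xi'_s\Big)
\le\exp\Big(\sum_{g_s\le K_0}p_{st}e^{\kappa g_s/2}+\sum_{g_s>K_0}p_{st}e^{-\kappa g_s/2}\Big)=O(1).
\]
By Markov's inequality there is $c_2\in(0,c_0)$ with $d_t\le e^{-c_2/p}$ for all $t\le e^{c_0/(2p)}$. Summing over the position of the first disagreement, we get $\Pe{t}\le u_t+te^{-c_2/p}$ for such $t$ with $g_t>K_0$. Restricting to $t\le e^{c_2/(2p)}$, and using Lemma~\ref{lem:early} for $g_t\le K_0$, proves part (b). \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Use generations of size $m=\lfloor1/(2p)\rfloor$, so that $\lambda=1/4$. We keep the constants of the previous subsection. By symmetry, error probabilities are the same in both states. Unless stated otherwise, we take $\theta=+1$.

\subsubsection{The Limit Process}

By coupling, $B_\tau[y]$ is $1$-Lipschitz in $\tau$, and $|B_\tau[y]-B_\tau[y']|\le\int_0^\tau|y-y'|$. Picard iteration therefore gives a unique solution $\eps$ of \eqref{eq:fixed}, and it is continuous. The observer may follow her signal, and she sees no points with probability $e^{-\tau}$. Together with \eqref{eq:bh}, this gives
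\[
\beta e^{-\tau}\le\eps(\tau)\le\min(\beta,e^{-(1-h)\tau}).
\]
Hence $0<\sA<\infty$, $L\ge\log\gamma$, and $L(\tau)\asymp1+\tau$.

The function $\eps$ is strictly decreasing. Indeed, an observer at $\tau'>\tau$ could ignore the points in $(\tau,\tau']$, and this is strictly suboptimal when she sees exactly two points, both in $(\tau,\tau']$ and both contradicting her signal. So $L(v)>\log\gamma$ for $v>0$. The profile $y\equiv1$ then has $\Phi_\tau[y]=1-(1-\beta)e^{-\tau}$, and
\[
\sI\le\sJ_\infty(1)=\sum_{j\ge1}(1-\beta)^j/j^2<\pi^2/6.
\]
Note that $\Phi$ has the same Lipschitz properties as $B$, is increasing in $y$, and satisfies $\beta e^{-\tau}\le\Phi_\tau\le1-\beta e^{-\tau}$.

For a sequence $x$, write $x^p(\tau)=x_{\lceil\tau/p\rceil}$. Let $\calY_T$ be the space of profiles on $[0,T]$, with the metric $\sup_{\tau\le T}|\int_0^\tau(y-y')|$. It is compact, and convergence in it is weak convergence.

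\begin{lemma}\label{lem:ldp}
Fix $T$. Then $\Pe{t}=\eps(pt)+o(1)$ uniformly for $t\le T/p$. The function $\sJ_T$ is lower semicontinuous on $\calY_T$. For closed $\mathcal F$ and open $\mathcal O$ in $\calY_T$,
\[
\limsup_{p\to0}p\log\pr_+(\xi^p\in\mathcal F)\le-\inf_{\mathcal F}\sJ_T,\qquad
\liminf_{p\to0}p\log\pr_+(\xi^p\in\mathcal O)\ge-\inf_{\mathcal O}\sJ_T.
\]
\end{lemma}

\begin{proof}
Outside an event of probability $O(p)$, we can couple $N_t$ with the Poisson process on $[0,pt]$ through the map $v\mapsto\lceil v/p\rceil$. Let $\eps^p(\tau)=\Pe{\lceil\tau/p\rceil}$. Lemma~\ref{lem:chaos}(b) gives $\Pe{t}=B_{pt}[\eps^p]+o(1)$. Gronwall's inequality gives the first assertion.

As in \eqref{eq:llr}, on samples of bounded size the log-likelihood ratio of player $t$ is now $X_t+\sum_{s\in N_t}L(ps)Z_s+o(1)$. Since $L$ is strictly increasing, almost surely no sum $\pm\log\gamma+\sum_v\pm L(v)$ over a subset of the Poisson points in $[0,T]$ vanishes. So near-ties have vanishing probability, simultaneously for all patterns of guesses, and
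\begin{equation}\label{eq:unif}
F_t(x)=\Phi_{pt}[x^p]+o(1)\quad\text{uniformly over $t\le T/p$ and all histories $x$.}
\end{equation}
Thus the density of the law of $(\xi_t)_{t\le\lceil T/p\rceil}$ with respect to fair coin flips is $\exp\{(\Gamma(x^p)+o(1))/p\}$, uniformly in $x$, where
\[
\Gamma(y)=\int_0^T\Big(y\log\big(2\Phi_\tau[y]\big)+(1-y)\log\big(2-2\Phi_\tau[y]\big)\Big)d\tau .
\]
Conditioning on the number of Poisson points writes $\Phi_\tau[y]$ as a uniformly convergent series of integrals of bounded kernels against tensor products of $y$ and $1-y$. Each term is weakly continuous in $y$. Since $\Phi$ is Lipschitz in $\tau$, it follows that $\Gamma$ is bounded and continuous on $\calY_T$.

For fair coin flips, the two stated bounds hold with the lower semicontinuous rate $\int_0^T\kl(y\|\frac12)$, by Mogulskii's theorem \cite[Theorem 5.1.2]{DZ}. By Varadhan's lemma, multiplying the measures by $e^{\Gamma/p}$, with $\Gamma$ bounded and continuous, subtracts $\Gamma$ from the rate \cite[Theorem III.17]{dH}. The resulting rate is $\sJ_T$.
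\end{proof}

The next lemma says that avoiding the correct cascade costs as much as entering the wrong one.

\begin{lemma}\label{lem:sep}
If $\bar y(\tau)$ does not tend to $0$, then $\sJ_\infty(y)\ge\sI$.
\end{lemma}

\begin{proof}
Under the profile $y$, the sum $\sum_vL(v)Z_v$ has mean $\mu_y(\tau)=\int_0^\tau L(1-2y)$ and variance $\nu(\tau)^2=\int_0^\tau L^2\asymp\tau^3$. Its jumps are $O(\tau)=o(\nu(\tau))$. The central limit theorem for compound Poisson sums gives
\begin{equation}\label{eq:clt}
\Phi_\tau[y]=\mathcal N\big(-\mu_y(\tau)/\nu(\tau)\big)+o(1)\qquad(\tau\to\infty),
\end{equation}
uniformly in $y$, where $\mathcal N$ is the standard normal distribution function.

\emph{Step 1.} For each $\delta>0$ there is $\delta_1>0$ such that the following holds for all large $T$ and all $y$ with $\int_T^\infty(y-\Phi[y])^2\le\delta_1$. If $\mu_y(T)\ge\delta T^{3/2}$ then $\bar y\to0$, and if $\mu_y(T)\le-\delta T^{3/2}$ then $\bar y\to1$.

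By symmetry, consider the first case. As long as $\mu_y(v)\ge\frac\delta2v^{3/2}$ on $[T,\tau]$, \eqref{eq:clt} bounds $1-2\Phi_v[y]$ below by a positive constant there. By Cauchy--Schwarz, for some $c=c(\delta)>0$,
\[
\mu_y(\tau)\ge\delta T^{3/2}+2c(\tau^2-T^2)-C\sqrt{\delta_1}\,\tau^{3/2}\ge\tfrac34\delta\tau^{3/2}+c(\tau^2-T^2),
\]
provided $T$ is large and $\delta_1$ is small. By continuity this holds for all $\tau\ge T$. Then $\Phi_\tau[y]\to0$ by \eqref{eq:clt}, and $\bar y\to0$ because $y-\Phi[y]$ is square integrable.

\emph{Step 2.} Let $y$ be as in the lemma. We may assume that $\sJ_\infty(y)<\infty$ and that $\bar y$ does not tend to $1$. By Pinsker's inequality, $y-\Phi[y]$ is square integrable. Step 1 then forces $\mu_y(\tau)=o(\tau^{3/2})$, so $\Phi_\tau[y]\to1/2$.

Fix $\delta\in(0,1)$ and take $T$ large. The set $W=\{\tau\in[T/2,T]:|y(\tau)-\frac12|\le\frac14\}$ has measure $T/2-O(1)$. Define $y_1=y+\delta T^{-1/2}\Ind_W$ on $[0,T]$, and $y_1=0$ afterwards. Let $y_2$ solve
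\[
y_2(\tau)=\max\big(y_1(\tau),\Phi_\tau[y_2]\big),
\]
which is possible by Picard iteration. Since $y_2\ge y_1$, we have $\mu_{y_2}(T)\le-c\delta T^{3/2}$ for large $T$. After time $T$ we have $y_2=\Phi[y_2]$. So $\bar y_2\to1$ by Step 1.

The profile $y_2$ incurs cost only at times $\tau\le T$ with $y_2=y_1>\Phi_\tau[y_2]$, and there $\Phi_\tau[y_2]\ge\Phi_\tau[y]$ by monotonicity. A Taylor expansion on $W$ and Cauchy--Schwarz now give
\[
\sI\le\sJ_\infty(y_2)\le\int_0^T\kl(y_1\|\Phi[y])
\le\sJ_\infty(y)+C\int_W\Big(\frac{\delta\,|y-\Phi[y]|}{\sqrt T}+\frac{\delta^2}T\Big)\le\sJ_\infty(y)+C'\delta,
\]
where $C'$ does not depend on $T$ or $\delta$. Let $\delta\to0$.
\end{proof}

Let $\calC_K^\sigma$ be the event that at most $\zeta K/p$ players of the first $K$ generations guess $-\sigma$. These players all act by time $K/2$.

\subsubsection{Upper Bound}

Fix $\delta>0$ and an integer $K_1\ge K_0$ with $\zeta K_1-1>\sI$. For some $K_2\ge K_1$, the closed set
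\[
\mathcal F=\Big\{y\in\calY_{K_2/2}:\int_0^{K/2}y\ge\zeta K\text{ for all integers }K\in[K_1,K_2]\Big\}
\]
satisfies $\inf_{\mathcal F}\sJ_{K_2/2}\ge\sI-\delta$. Otherwise, compactness, lower semicontinuity and a diagonal argument would give a profile with $\sJ_\infty(y)\le\sI-\delta$ and $\bar y(K/2)\ge2\zeta$ for all $K\ge K_1$, contradicting Lemma~\ref{lem:sep}. So by Lemma~\ref{lem:ldp}, outside an event of probability at most $e^{-(\sI-\delta-o(1))/p}$, one of the events $\calC_K^+$ with $K_1\le K\le K_2$ occurs.

Fix such a $K$. By Lemmas~\ref{lem:step} and~\ref{lem:conform}, the probability that $\calC_K^+$ occurs and $\xi$ differs from its $K$-truncation within the first $D$ generations is at most $mDe^{-(\zeta K-1)/p}\le e^{-\sI/p}$. In the truncation, at least half of $k$ given middle players err with probability at most $2^ke^{-\kappa Dk/4}=e^{-\omega(1/p)}$. Summing over $K$ and letting $\delta\to0$ gives $w\le e^{-(\sI-o(1))/p}$. By Lemma~\ref{lem:late},
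\begin{equation}\label{eq:up}
\Pe{t}\le u_t+e^{-(\sI-o(1))/p}\quad\text{for all late }t.
\end{equation}
The term $u_t$ is negligible when $t\ge p^{-3}$.

To bound $\TE_n$, fix a large $T$. By Lemma~\ref{lem:ldp}, the players $t\le T/p$ contribute $(\int_0^T\eps+o(1))/p$. By Theorem~\ref{thm:gen}(a), the remaining players with $g_t\le D$ contribute at most $Ce^{-cT}/p+o(1)$. By \eqref{eq:up}, the late players contribute at most $o(1)+ne^{-(\sI-o(1))/p}$. Letting $T\to\infty$ gives the upper bound.

\subsubsection{Lower Bound}

It remains to show that rational players do not escape from a wrong cascade before time $n$. Fix $\delta\in(0,c_0)$ and a profile $y$ with $\bar y\to1$ and $\sJ_\infty(y)\le\sI+\delta$. Take any $K\ge K_0$ so large that
\[
\int_0^{K/2}(1-y)<\zeta K,\qquad\sum_{j>K}e^{-\kappa j}<\delta.
\]
The first condition defines an open set of profiles, and $\calC_K^-$ occurs when $\xi^p$ lies in this set. By Lemma~\ref{lem:ldp},
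\begin{equation}\label{eq:core}
\pr_+(\calC_K^-)\ge e^{-(\sI+\delta+o(1))/p}.
\end{equation}

We prove the following by induction over late players $t\le n$.
\begin{itemize}
\item[$(\ast)$] If $N_t$ is regular and light, and all its members beyond generation $K$ guessed $\sigma$, then $t$ guesses $\sigma$.
\end{itemize}
Assume $(\ast)$ for the late players before $t$. Condition on any history of the first $K$ generations in $\calC_K^\sigma$, in either state. As long as everybody beyond generation $K$ has guessed $\sigma$, the next player $s<t$ guesses $-\sigma$ with probability at most $u_s+e^{-\omega(1/p)}$. For $g_s\le D$ this is Lemma~\ref{lem:step}(a). For late $s$ it follows from $(\ast)$, \eqref{eq:reg} and \eqref{eq:light}. Since $n=e^{O(1/p)}$, all players $s<t$ beyond generation $K$ guess $\sigma$ with conditional probability at least
\begin{equation}\label{eq:freeze}
\prod_{s<t:\,g_s>K}\big(1-u_s-e^{-\omega(1/p)}\big)\ge\exp\Big(-2m\sum_{j>K}e^{-\kappa j}-o(1)\Big)\ge e^{-\delta/p}.
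\end{equation}

Now let $(S,z)$ be an observation as in $(\ast)$. Since $S$ is light, \eqref{eq:lip} shows that the part of $z$ in the first $K$ generations has probability $e^{-o(1/p)}$. In state $\sigma$, the event $\calC_K^\sigma$ fails with probability at most $e^{-c_K/p}$, by Lemma~\ref{lem:step}(b). So \eqref{eq:freeze} gives
\[
\pr_\sigma(Z_S=z)\ge e^{-(\delta+o(1))/p}.
\]
On the other hand, $\pr_{-\sigma}(Z_S=z)\le e^{-c_0/p}$ by Lemma~\ref{lem:late}(a). Since $\delta<c_0$, and all estimates are uniform in $t\le n$, player $t$ guesses $\sigma$. This completes the induction.

Thus \eqref{eq:freeze} also holds with $t=n+1$. Apply it in state $+1$ with $\sigma=-1$, and combine it with \eqref{eq:core}. With probability at least $e^{-(\sI+2\delta+o(1))/p}$, every player beyond generation $K$ is wrong. With Lemma~\ref{lem:ldp}, this yields
\[
\TE_n\ge\frac1p\Big(\int_0^{K/2}\eps-o(1)\Big)+(n-Km)\,e^{-(\sI+2\delta+o(1))/p},
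\]
as well as $\Pe{n}\ge e^{-(\sI+2\delta+o(1))/p}$. Here $\delta$ may be arbitrarily small and $K$ arbitrarily large, so both lower bounds follow. Finally, comparing the bound on $\Pe{n}$ with Theorem~\ref{thm:gen}(a) at $n=\lceil p^{-3}\rceil$ shows that $\sI>0$. \qed

\subsection{Additional Proofs}

\subsubsection{Proof of Theorem~\ref{thm:thin}}

We may assume that $pd\ge1$ and $p\le1/4$. Cut the order into generations of $m=\lfloor n/(4pd)\rfloor\ge n/(8pd)$ players, the last one possibly smaller. The number of $H$-neighbors of a given vertex in a given full generation is hypergeometric, with mean between $1/(8\Lambda p)$ and $1/(4p)$. Chernoff bounds apply to sampling without replacement \cite{Hoeff}. So this number lies between $1/(16\Lambda p)$ and $1/(2p)$, except with probability at most $2e^{-1/(64\Lambda p)}$. The upper bound holds for the last generation as well.

There are at most $n^2$ pairs of a vertex and a generation. For small $c$, the network is therefore $(1/(16\Lambda),p)$-balanced with probability at least $1-1/n$. Summing the bound of Theorem~\ref{thm:gen}(a) gives $\TE_n=O(m)+O(1)=O(n/(pd))$. \qed

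\subsubsection{Proof of Theorem~\ref{thm:pub}}

We use a random graph in which a few vertices have unusually high degree. Let $p$ be small and put $a=(1-h)/40$. Give the vertices i.i.d.\ positive integer weights $W_s$ with $\pr(W_s=j)=\delta e^{-aj/4}$ for $j\ge2$, where $\delta>0$ is so small that $\bE W_s\le5/4$. Given the weights, join $s$ and $t$ independently with probability $\min\{1,p\max(W_s,W_t)\}$. The law of this graph is invariant under relabelling. So it suffices to bound the expectation of $\TE_n$ over the graph for the order $1,\dots,n$.

Let $T=\lfloor1/(8p)\rfloor$. The weights have an exponential moment, so $\sum_{s\le T}W_s\le3T/2$ with probability at least $1-e^{-c/p}$. In that case at least half of the first $T$ players have weight one. Each of them has no earlier neighbor with probability at least $3/4$, independently. Call these isolated players \emph{sources}. With probability at least $1-2e^{-c/p}$ there are at least $1/(40p)$ sources. Condition on weights and links among the first $T$ players for which this holds.

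A later player of weight $j$, with $2\le j\le1/p$, sees each source with probability $pj$. She knows which players are sources. By \eqref{eq:bh}, her expected error probability is at most
\[
\big(1-(1-h)pj\big)^{1/(40p)}\le e^{-aj}.
\]
Let $x=p(t-T-1)$. Player $t$ has a neighbor of weight $j$ among $T+1,\dots,t-1$, except with probability at most $\exp(-\delta xe^{-aj/4})$. Since the graph is public, she does at least as well as any of her earlier neighbors, and in particular as the first such neighbor. The identity of that neighbor is independent of her links to the sources. Hence
\[
\Pe{t}\le2e^{-c/p}+e^{-aj}+\exp(-\delta xe^{-aj/4}).
\]
For $x\ge e$, take $j=\lfloor\min\{(2/a)\log x,\,1/p\}\rfloor$. This gives $\Pe{t}\le C(x^{-2}+e^{-c/p})$. Summing over $t$, we get $\TE_n\le C/p+Cne^{-c/p}$. The choice $p=c/\log n$ finishes the proof. \qed

\section{Conclusion and Outlook}

Sparse random observation lets fully rational players make only logarithmically many errors, even when they know the model only roughly. On the Erd\H{o}s--R\'enyi graph this stops at the density $\sI/\log n$. Several questions remain.
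\begin{enumerate}
\item Theorem~\ref{thm:sharp} assumes $p\log n=O(1)$. What is the limiting error probability when $p$ is fixed and $t\to\infty$? Rare players who happen to see most of the early history may then matter.
\item Can $\sA$ and $\sI$ be evaluated in closed form? What is the exact exponent under mismatch?
\item Does the bound $O(\log n)$ hold on $G(n,p)$ itself when the realized graph is public?
\item Can the condition $p\le c/\log n$ in Theorem~\ref{thm:thin} be relaxed to $p\le c/\log d$?
\item Do the results extend to more than two states, where a guess need not distinguish every pair of states?
\end{enumerate}

\end{document}
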